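\documentclass[final,3p,times]{elsarticle}

\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\G}{\mathcal{G}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\bV}{\boldsymbol{V}}
\newcommand{\bI}{\boldsymbol{I}}
\newcommand{\bJ}{\boldsymbol{J}}
\newcommand{\bM}{\boldsymbol{M}}
\newcommand{\bF}{\boldsymbol{F}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bh}{\boldsymbol{h}}
\newcommand{\nI}{\overline{\boldsymbol{I}}}
\DeclareMathOperator{\td}{td}
\DeclareMathOperator{\tw}{tw}
\DeclareMathOperator{\tr}{tr}

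\begin{document}

\begin{frontmatter}

\title{Worst-Case Data Requirements for Electric Grid Identification\\ from Fixed Current Injections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Phasor measurements determine the topology and admittances of an electric grid once enough operating points have been observed. Counts obtained from rigidity theory assume generic voltages, although the voltages are set by the unknown grid. In this paper, we ask how many current injection patterns, fixed in advance, identify \emph{every} network whose lines belong to a given prior graph. Measurements are noise-free and taken at all nodes, and every Kron reduction that keeps the reference node is assumed to exist. Suppose the prior allows a line from each node to the reference node, as it does when shunts are unknown. We show that the answer is then exactly the treedepth of the graph on the other nodes, even if the network is known to be strictly passive. For an arbitrary prior and without a passivity assumption, the answer equals the treewidth up to a logarithmic factor. A square lattice with $n$ nodes thus needs $\Theta(\sqrt n)$ patterns, whereas two generic measurements suffice. For networks of positive resistors with unrestricted values, we prove a lower bound that is a small fixed power of the treewidth. In each of these classes, polylogarithmically many patterns suffice if and only if the treewidth of the prior is polylogarithmic.
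\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

State estimation, protection and control all rely on a model of the grid, and that model is often out of date \cite{deka}. Phasor measurement units (PMUs) allow it to be learned from data \cite{yuan}. Controllable inverters also allow the operator to choose the injections at which data are taken \cite{cavraro}. An operator planning such an experiment needs to know which injections to apply and how many are enough.

Rin et al.\ in \cite{rin} study the number of measurements when the prior information is a graph of possible lines on $n$ nodes. They obtain $n-1$ for the complete graph, one for a tree, and $n-2$ for the complete graph minus an edge. The last count uses graph rigidity and assumes generic voltages; see also \cite{plugin}. For any other prior, they give a rank test on the measured voltages. The experimenter, however, chooses only the currents. Whether the voltages pass the test depends on the admittances being sought. This leaves open how many injection patterns are needed to be sure of success, whatever the network turns out to be.

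Related questions arise in two other fields. In imaging from internal data, one seeks excitations that produce non-vanishing fields for every conductivity. Such boundary excitations exist in the plane \cite{alessandrini}. Alberti et al.\ in \cite{alberti} show that in three dimensions, for any finite set of them, some conductivity gives each solution a critical point. Corbett et al.\ in \cite{corbett} give conditions on the resulting fields for local uniqueness on graphs. In numerical analysis, Sch\"afer and Owhadi in \cite{schafer} recover a sparse Cholesky factor of an inverse matrix from a few fixed right-hand sides. None of these works determines the least number of fixed injections for a given graph.

In this paper, we determine that number. Let $\G$ be the prior graph, and let node~$1$ be the reference. We write $\tau_{\cA}$, $\tau_{\cP}$ and $\tau_{\cR}$ for the least number of fixed patterns that identify all admissible, all strictly passive and all resistive networks on $\G$, respectively. These classes are defined in Section~\ref{sec:prelim}. Any line of $\G$ may be absent from the true network. If node~$1$ is adjacent in $\G$ to every other node, we prove that
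\begin{equation}\label{eq:main1}
\tau_{\cP}(\G)=\tau_{\cA}(\G)=\td(\G-1),
\end{equation}
where $\td$ is the treedepth. Taking node~$1$ to be the ground, this is an exact answer for every bus-level topology with unknown shunts. For every connected prior, with $\tw$ the treewidth and $c>0$ an absolute constant, we prove that
\begin{equation}\label{eq:main2}
\tfrac12\tw(\G)-1\le\tau_{\cA}(\G)\le\td(\G-1)=O(\tw(\G)\log n),
\qquad
\tau_{\cR}(\G)\ge c\,\tw(\G)^{1/170}.
\end{equation}

The generic count is at most the maximum degree of $\G$. The worst-case count is governed by the size of the separators of $\G$, and can be linear in $n$ at degree three. The two counts agree on the three priors solved in \cite{rin}, so those cases do not reveal the difference.

The upper bound is an exact graph version of the colouring idea in \cite{schafer}, combined with the substitution method of Powell and Toint \cite{powell}. Our main contribution is the lower bounds. The resistive bound is the hardest, since positive conductances obey a maximum principle. It holds for planar priors too, when injections are allowed at all nodes and lines may be absent.

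All of our results concern noise-free measurements at every node and injections fixed in advance. The lower bounds place no limit on the ratios between admittances. They do not contradict the fact that, for one fixed network, random injections achieve the generic count with probability one.

Section~\ref{sec:prelim} sets up the network model and the graph parameters. Section~\ref{sec:problem} states the problem and solves it for complex admittances. Section~\ref{sec:resistive} treats resistive networks. Section~\ref{sec:examples} gives examples, and Section~\ref{sec:conclusion} concludes. The two longer proofs are in the Appendix.

\subsection*{Notation}

Vectors and matrices are set in bold. The $v$-th standard basis vector is $\be_v$. The symbols ${}^\top$, ${}^\dagger$ and ${}^+$ denote the transpose, the Hermitian transpose and the pseudo-inverse. The submatrix of $\bY$ with rows in $A$ and columns in $D$ is $\bY_{AD}$. For a set $C$ of nodes, $\partial C$ is the set of nodes outside $C$ with a neighbour in $C$. The graph $\G-v$ is obtained from $\G$ by deleting node $v$.

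\section{Preliminaries}\label{sec:prelim}

The \emph{prior graph} $\G(\mathcal N,\mathcal E)$ is a connected simple graph on $\mathcal N=\{1,\dots,n\}$, with $n\ge2$. A \emph{network on $\G$} assigns an admittance $y_{i,j}\in\mathbb C$ to each edge. The value zero means that the line is absent. Currents and voltages satisfy
\begin{equation}\label{eq:kirchhoff}
\bI=\bY\bV,\qquad \bY=\sum_{(i,j)\in\mathcal E}y_{i,j}(\be_i-\be_j)(\be_i-\be_j)^\top .
\end{equation}
Node~$1$ is the slack bus or the ground, and we set $V_1=0$. Deleting the first row and column of $\bY$ gives the reduced admittance matrix $\bar\bY$.

\begin{definition}\label{def:classes}
A network on $\G$ is
\begin{itemize}
\item \emph{admissible} (class $\cA$) if all principal minors of $\bar\bY$ are non-zero, so that any set of nodes other than node~$1$ can be eliminated by Kron reduction;
\item \emph{strictly passive} (class $\cP$) if $\operatorname{Re}\bar\bY$ is positive definite, so that it dissipates power at every non-zero voltage vector;
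\item \emph{resistive} (class $\cR$) if all $y_{i,j}$ are real and non-negative, and the lines with $y_{i,j}>0$ connect all nodes.
\end{itemize}
\end{definition}

We have $\cR\subset\cP\subset\cA$. The second inclusion holds because $\operatorname{Re}(\bx^\dagger\bar\bY\bx)=\bx^\dagger(\operatorname{Re}\bar\bY)\bx$ for symmetric $\bar\bY$. Passivity is a property of the whole network. Individual $y_{i,j}$ may have negative real parts, as happens in equivalent circuits of transformers and coupled phases.

A \emph{schedule} of length $\tau$ is a list of current vectors $\bI^{(1)},\dots,\bI^{(\tau)}\in\mathbb C^n$, each with entries summing to zero. An admissible network responds with unique voltage vectors $\bV^{(1)},\dots,\bV^{(\tau)}$. The nodal current vector of node $v$ is $\nI_v=[I_v^{(1)},\dots,I_v^{(\tau)}]^\top$.

An \emph{elimination forest} of a graph is a rooted forest on its nodes such that each edge of the graph joins a node to one of its ancestors. Roots have depth one. The \emph{treedepth} is the least possible maximum depth of an elimination forest \cite{sparsity}. It is the maximum over the components, and for a connected graph $\mathcal H$,
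\begin{equation}\label{eq:td}
\td(\mathcal H)=1+\min_v\td(\mathcal H-v).
\end{equation}
For treewidth, minors, blocks and ear decompositions, see \cite{diestel}. The treewidth of a graph is the maximum over its blocks. We use three further results.
\begin{itemize}
\item[(G1)] Every connected graph $\mathcal H$ on $n\ge2$ nodes has $\td(\mathcal H)=O(\tw(\mathcal H)\log n)$ \cite{bghk}.
\item[(G2)] For every graph $\mathcal H$, one can assign to each node set $X$ with $|X|\le\tw(\mathcal H)$ a component $\phi(X)$ of $\mathcal H-X$, so that $\phi(X')\subseteq\phi(X)$ whenever $X\subseteq X'$ \cite{seymour}.
\item[(G3)] There is a constant $C$ such that every graph of treewidth at least $Ck^{10}$ has the $k\times k$ square lattice as a minor \cite{chuzhoy}.
\end{itemize}

\section{Problem Formulation}\label{sec:problem}

A schedule \emph{identifies} a class of networks if no two networks in the class produce the same voltages.

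\begin{problem}\label{prob}
Given a prior graph $\G$ and a class $\cC\in\{\cA,\cP,\cR\}$, find the least length $\tau_{\cC}(\G)$ of a schedule that identifies $\cC$.
\end{problem}

Clearly $\tau_{\cR}\le\tau_{\cP}\le\tau_{\cA}$. Each of our lower bounds exhibits an edge that, like the detector of a balanced bridge, sees no voltage under any pattern of the schedule. Reciprocity reduces this to finding a single vector.

\begin{lemma}\label{lem:blind}
Suppose that a network in $\cC$, an edge $(a,b)\in\mathcal E$, a vector $\bx\in\mathbb C^n$ and a scalar $\kappa\neq0$ satisfy
\begin{equation}\label{eq:blind}
\bY\bx=\kappa(\be_a-\be_b),\qquad \sum_{v\in\mathcal N}x_v\nI_v=\mathbf 0 .
\end{equation}
Then the schedule does not identify $\cC$.
\end{lemma}

\begin{proof}
Since $\bY$ is symmetric, $\kappa(V_a^{(k)}-V_b^{(k)})=\bx^\top\bY\bV^{(k)}=\bx^\top\bI^{(k)}=0$ for every $k$. Adding a small positive number to $y_{a,b}$ therefore changes no voltage, and the network stays in $\cC$.
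\end{proof}

\subsection{Admittance matrix estimation with an elimination forest}

For a block $\mathcal B$ of $\G$, let $r_{\mathcal B}$ be its node closest to node~$1$.

\begin{theorem}\label{thm:upper}
For every prior graph, $\tau_{\cA}(\G)\le\max_{\mathcal B}\td(\mathcal B-r_{\mathcal B})\le\td(\G-1)$.
\end{theorem}

\begin{proof}
We first show that $\tau_{\cA}(\G)\le\td(\G-1)$. Take an elimination forest of $\G-1$ of least depth. Let $\bI^{(l)}$ inject a unit current at each node of depth $l$ and withdraw the total at node~$1$.

Let $v$ have depth $k$, and let $A=\{a_1,\dots,a_k\}$ be the path in the forest from a root $a_1$ to $a_k=v$. Eliminating $D=\mathcal N\setminus(A\cup\{1\})$ from \eqref{eq:kirchhoff} gives
\begin{equation}\label{eq:kron}
(\bY_{AA}-\bY_{AD}\bY_{DD}^{-1}\bY_{DA})\bV^{(l)}_A=\bI_A^{(l)}-\bY_{AD}\bY_{DD}^{-1}\bI_D^{(l)}.
\end{equation}
The set $D$ is a union of subtrees with no edges of $\G$ between them, so $\bY_{DD}$ is block diagonal. A subtree hanging from $a_i$ contains only nodes of depth greater than $i$, and its neighbours in $A$ are among $a_1,\dots,a_i$. The other trees of the forest have no neighbours in $A$. Hence the last term of \eqref{eq:kron} is supported on $a_1,\dots,a_{l-1}$. The right-hand sides for $l=1,\dots,k$ thus form a triangular matrix with unit diagonal. It follows that the $k\times k$ matrix $[V^{(l)}_{a_j}]$ is invertible.

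Row $v$ of \eqref{eq:kirchhoff} reads
\[
\sum_{j=1}^kY_{v,a_j}V_{a_j}^{(l)}=I_v^{(l)}-\sum_{w}Y_{w,v}V_w^{(l)},\qquad l=1,\dots,k,
\]
where $w$ ranges over the proper descendants of $v$. If the nodes are processed from the leaves upwards, the right-hand side is known. So these equations determine $\bar\bY$, and hence the network.

We now apply this to each block $\mathcal B$, with reference $r_{\mathcal B}$. The restriction of an admissible network to $\mathcal B$ is admissible. Indeed, let $S$ be a set of nodes of $\mathcal B-r_{\mathcal B}$, and let $D$ consist of the nodes outside $\mathcal B$ that are attached to $\mathcal B$ through $S$. A subnetwork attached at a single node has zero Kron reduction. Hence the principal minor of $\bar\bY$ on $S\cup D$ equals $\det\bY_{DD}$ times the minor of the restricted network on $S$, and the latter is non-zero.

Finally, add together the $l$-th patterns of all blocks. Solving \eqref{eq:kirchhoff} in each block and matching voltages at the cut nodes solves it in $\G$. Thus the voltage differences inside each block are those of the isolated block, and they determine its admittances. The second inequality holds because $\mathcal B-r_{\mathcal B}$ is a subgraph of $\G-1$.
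\end{proof}

\subsection{Admittance matrix estimation with unknown shunts}

We now suppose that the prior excludes no line at node~$1$. If node~$1$ is the ground, this means that each bus may have an unknown shunt.

\begin{theorem}\label{thm:exact}
If node $1$ is adjacent in $\G$ to all other nodes, then $\tau_{\cP}(\G)=\tau_{\cA}(\G)=\td(\G-1)$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:upper}, it suffices to show that a schedule identifying $\cP$ has length at least $\td(\G-1)$. Call a non-empty set $S$ of nodes \emph{balanced} if it is connected in $\G-1$ and $\sum_{v\in S}x_v\nI_v=\mathbf 0$ for some numbers $x_v$ that are all non-zero.

We claim that no balanced set exists. Suppose that $S$ is one, and extend $\bx$ by zero. Take a spanning tree of $S$ with root $a$, and let $p(v)$ be the parent of $v$. For positive numbers $\gamma_v$, define
\[
\bar\bY=\be_a\be_a^\top+\sum_{v\in S\setminus\{a\}}\gamma_v\boldsymbol{\ell}_v\boldsymbol{\ell}_v^\top+\sum_{v\notin S\cup\{1\}}\be_v\be_v^\top,
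\qquad
\boldsymbol{\ell}_v=\be_v-\frac{x_v}{x_{p(v)}}\be_{p(v)} .
\]
This is the reduced matrix of a network on $\G$, because the admittances $y_{1,v}$ can produce any diagonal.

Choose the $\gamma_v$ one at a time, parents first. Suppose that the real part $\boldsymbol P$ of the matrix on the nodes treated so far is positive definite. Adding $v$ turns it into
\[
\begin{bmatrix}\boldsymbol P+O(\gamma_v)&O(\gamma_v)\\O(\gamma_v)&\gamma_v\end{bmatrix},
\]
which is positive definite for small $\gamma_v$. So the network can be made strictly passive. Since $\boldsymbol{\ell}_v^\top\bx=0$, we have $\bY\bx=x_a(\be_a-\be_1)$. Lemma~\ref{lem:blind} gives a contradiction, and the claim follows.

Let $\rho(S)$ be the dimension of the span of $\{\nI_v:v\in S\}$. We show by induction that the subgraph induced by any connected set $S$ has treedepth at most $\rho(S)$. A complex vector space is not a finite union of proper subspaces. As $S$ is not balanced, some node $v\in S$ therefore has coefficient zero in \emph{every} linear relation among these vectors. Then $\rho(S\setminus\{v\})=\rho(S)-1$. By induction, each component of $S\setminus\{v\}$ has treedepth at most $\rho(S)-1$, and \eqref{eq:td} completes the step. Since $\rho(S)\le\tau$, we obtain $\td(\G-1)\le\tau$.
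\end{proof}

The last paragraph is a linear-algebraic form of the equivalence between treedepth and centred colourings \cite{sparsity}.

\begin{remark}
Theorem~\ref{thm:exact} gives $n-1$ for the complete graph, and $n-2$ when one edge not incident to node~$1$ is removed. Theorem~\ref{thm:upper} gives one for a tree. These are the counts of \cite{rin}, now with no assumption on the voltages. Since computing treedepth is NP-hard \cite{rankings}, so is computing $\tau_{\cP}$ or $\tau_{\cA}$.
\end{remark}

\begin{remark}
Injections in general position are the worst choice for a uniform guarantee. In the setting of Theorem~\ref{thm:exact}, let $\G-1$ be connected, let $\tau\le n-2$, and let every $\tau$ of the vectors $\nI_2,\dots,\nI_n$ be independent. Then each of them lies in the span of the others, so $\mathcal N\setminus\{1\}$ is balanced. Such schedules need all $n-1$ patterns, even when the buses form a path.
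\end{remark}

\subsection{Admittance matrix estimation with a general graph}

Without shunts, current cannot leave a node directly for the reference, and the construction above is not available. Treewidth still gives a lower bound.

\begin{theorem}\label{thm:tw}
For every prior graph, $\tau_{\cA}(\G)\ge\frac12\tw(\G)-1$.
\end{theorem}

\begin{proof}
See the Appendix.
\end{proof}

With Theorem~\ref{thm:upper} and (G1), this determines $\tau_{\cA}$ within a factor $O(\log n)$ for all priors. The networks used in the proof are admissible but need not be passive.

\section{Admittance matrix estimation with resistive lines}\label{sec:resistive}

The proofs of Theorems~\ref{thm:exact} and~\ref{thm:tw} use admittances with freely chosen phases. One might hope that the obstruction disappears for ordinary lines. The next theorem shows that it persists for positive resistors, on every prior of large treewidth and with no need for shunts.

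\begin{theorem}\label{thm:resistive}
There is an absolute constant $c>0$ with the following properties. If $\G$ has the $k\times k$ square lattice as a minor, then $\tau_{\cR}(\G)\ge c\,k^{1/17}$. For every prior graph, $\tau_{\cR}(\G)\ge c\,\tw(\G)^{1/170}$.
\end{theorem}

\begin{proof}
See the Appendix.
\end{proof}

The difficulty is that, in a resistive network, a real vector $\bx$ satisfying \eqref{eq:blind} has no strict local extremum except at $a$ and $b$. An arbitrary relation among the vectors $\nI_v$ is therefore of no use. We build a ladder of resistors between $a$ and $b$, and hang large sets of nodes from its rungs. Each rung acts as a potential divider that sets the value of $\bx$ on its set. The sets are chosen to collect much more of the scheduled current than the ladder does, so their values can be tuned to cancel the rest. The schedule may vary over many orders of magnitude, and this comparison is made with weights adapted to it.

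\begin{corollary}\label{cor}
Let $\cC\in\{\cA,\cP,\cR\}$. On a family of prior graphs, $\tau_{\cC}$ is bounded by a polynomial in $\log n$ if and only if the treewidth is.
\end{corollary}

\begin{proof}
Combine $\tau_{\cR}\le\tau_{\cC}\le\tau_{\cA}$ with Theorem~\ref{thm:upper}, Theorem~\ref{thm:resistive} and (G1).
\end{proof}

\begin{remark}
In the proof of Theorem~\ref{thm:resistive}, the line $(a,b)$ is absent from one of the two indistinguishable networks and present in the other. So even the topology is not determined. Multiplying all admittances by one complex number gives the same bound for lines with a common resistance-to-reactance ratio. We have not optimized the exponents.
\end{remark}

\section{Examples}\label{sec:examples}

Suppose that every subgraph of $\G$ has a node of degree at most $k$. Then $k$ generic voltage measurements suffice. Indeed, the equations at such a node have at most $k$ unknowns with independent coefficient vectors, and its lines can be solved for and removed. Table~\ref{tab} compares this bound with the worst-case count. The last two rows use the standard facts that the $k\times k$ lattice has treewidth $k$ and treedepth $O(k)$, and that expanders have linear treewidth.

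\begin{table}[ht]
\caption{Generic and worst-case numbers of measurements.}\label{tab}
\centering
\begin{tabular}{lcc}
\hline
Prior graph & Generic (at most) & $\tau_{\cA}$\\
\hline
Complete graph & $n-1$ & $n-1$\\
Complete graph minus an edge not at node $1$ & $n-2$ & $n-2$\\
Tree & $1$ & $1$\\
Path of $m$ buses with shunts & $2$ & $\lceil\log_2(m+1)\rceil$\\
IEEE 14-node network with shunts & $3$ & $5$\\
Square lattice & $2$ & $\Theta(\sqrt n)$\\
Expander of degree three & $3$ & $\Theta(n)$\\
\hline
\end{tabular}
\end{table}

For the IEEE 14-node network, we use the standard bus numbers and take the ground as an additional reference node. The bus graph has an elimination tree with levels
\[
\{4\},\quad\{6\},\quad\{2,9\},\quad\{1,3,7,10,13\},\quad\{5,8,11,12,14\}.
\]
Unit injections on these five sets therefore identify all line and shunt admittances of every admissible network. The bus graph is connected and contains the disjoint cycles $(1,2,3,4,5)$ and $(6,11,10,9,14,13)$, each of treedepth four. By \eqref{eq:td}, its treedepth is five. By Theorem~\ref{thm:exact}, no four patterns identify all strictly passive networks.

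\section{Conclusion}\label{sec:conclusion}

We studied how many fixed current injections guarantee identification of a grid from noise-free measurements at all nodes. With unknown shunts, the number is exactly the treedepth of the bus graph, for both admissible and strictly passive networks. For admissible networks on any prior, it is the treewidth up to a logarithmic factor. For resistive networks, it is at least a fixed power of the treewidth.

We have not found the exact value for general priors without shunts, or the true growth rate for resistive networks. The lower bounds also leave open what can be gained from known limits on admittance ratios, or from choosing each injection after seeing the earlier voltages.

\section*{Appendix}

\subsection*{A. The treewidth bound}

An \emph{ear} of a graph is a path with two distinct ends in the graph, whose edges and interior nodes are new.

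\begin{lemma}\label{lem:ears}
Let $\mathcal H$ be built from an edge $(a,b)$ by adding ears. Suppose that $x_a\ne x_b$ and that $\bx$ takes distinct values along each ear, ends included. Then some network on $\mathcal H$ satisfies $\bY\bx=(x_a-x_b)(\be_a-\be_b)$ and $\det\bY_{SS}\neq0$ for all $S\not\ni a$.
\end{lemma}

\begin{proof}
Start with $y_{a,b}=1$. To add an ear $v_0,\dots,v_l$, close it to an oriented cycle using a path in the old graph. Add $\epsilon/(x_p-x_q)$ to the admittance of each edge $p\to q$ of this cycle. This adds a circulating current $\epsilon$, so $\bY\bx$ is unchanged.

Split $S$ into its old nodes $S_0$ and its new nodes $S_1$. Then
\[
\det\bY_{SS}=\epsilon^{|S_1|}\bigl(\det\bY^{\rm old}_{S_0S_0}\,\det\boldsymbol E_{S_1S_1}+O(\epsilon)\bigr),
\]
where $\boldsymbol E$ is the admittance matrix of the ear with admittances $1/(x_{v_{i-1}}-x_{v_i})$. The determinant of $\boldsymbol E_{S_1S_1}$ is a product over the maximal runs $v_{i+1},\dots,v_{j-1}$ of nodes in $S_1$. The factor for such a run is the product of the admittances between $v_i$ and $v_j$ times the sum of their reciprocals. That sum is $x_{v_i}-x_{v_j}\ne0$. Hence any small $\epsilon\neq0$ works.
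\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tw}]
Suppose that $\tw(\G)\ge2\tau+3$. We show that no schedule of length $\tau$ identifies $\cA$. Let $\G'$ be a block of $\G$ with the same treewidth. It is $2$-connected. Add the nodal current vector of each node outside $\G'$ to that of the node of $\G'$ through which it is attached. Let $\rho(C)$ be the rank of the resulting vectors $\nI'_v$, $v\in C$. Take $\phi$ from (G2) for $\G'$, and compute $\partial$ in $\G'$. Note that $C=\phi(X)$ implies $C=\phi(\partial C)$.

\emph{Step 1: the vector $\bx$.} Among the sets $C$ satisfying
\[
C=\phi(\partial C),\qquad r_{\G'}\notin C,\qquad|\partial C|+2\rho(C)\le2\tau+1,
\]
choose a minimal one. Such sets exist, since $\phi(\{r_{\G'}\})$ is one. Put $X=\partial C$.

We claim that some relation $\sum_{v\in C}x_v\nI'_v=\mathbf 0$ has distinct non-zero coefficients. Otherwise, all relations satisfy one fixed equation $x_v=0$ or $x_v=x_w$. Let $W=\{v\}$ or $W=\{v,w\}$ accordingly. Then some linear functional vanishes on the vectors $\nI'_u$ with $u\in C\setminus W$, but not on $\nI'_v$. Thus $\rho(C\setminus W)<\rho(C)$, and $\phi(X\cup W)$ contradicts minimality. Fix such a relation, and set $\bx=0$ on $X$.

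\emph{Step 2: a path through each node of $X$.} For $v\in C$, let $C_v=\phi(X\cup\{v\})$, which is a component of $C\setminus\{v\}$. Every node of $X$ has a neighbour in $C_v$. Otherwise $|\partial C_v|\le|X|$, contradicting minimality.

Consider the tree of blocks and cut nodes of the subgraph induced by $C$. At each cut node $v$, direct the edge leading towards $C_v$ away from $v$, and direct its other edges towards $v$. This tree has a sink, which must be a block $\mathcal B$. For each node $v$ of $\mathcal B$, the set $C_v$ then consists of the nodes of $C$ whose closest node in $\mathcal B$ is not $v$. So each $z\in X$ has two neighbours in $C$ with different closest nodes in $\mathcal B$. Consequently $z$ lies on a path $P_z$ in $C\cup\{z\}$ that joins two distinct nodes of $\mathcal B$ and otherwise avoids $\mathcal B$.

\emph{Step 3: the ears.} Choose a spanning forest of $\G$ in which each tree contains exactly one node of $C\cup X$, its root. Extend $\bx$ to be constant on each tree. Nodes of $\G'$ outside $C$ have their roots in $X$, so $\sum_vx_v\nI_v=\mathbf 0$. The root $a$ of node~$1$ lies in $X$, because $r_{\G'}\notin C$.

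The graph $\mathcal B\cup P_a$ is $2$-connected, so it can be built by ears from an edge $(a,b)$. For each other $z\in X$, add as an ear the part of $P_z$ between the nearest nodes already present on either side of $z$. If nodes of $C$ are still missing, take a component of the missing nodes. It has a neighbour in $C$, since $C$ is connected. It has a second neighbour in $C\cup X$, since $\G'$ is $2$-connected. Add an ear through the component between these two, and repeat.

The resulting graph has node set $C\cup X$. Each ear contains at most one node of $X$, so $\bx$ takes distinct values along it. Give this graph the admittances of Lemma~\ref{lem:ears}, with matrix $\bY'$.

\emph{Step 4: admissibility.} Give all forest edges a common admittance $\theta$, and all remaining edges the admittance zero. Then \eqref{eq:blind} holds for every $\theta$. Let $S\not\ni1$, and let $S'$ be the set of roots of the trees contained in $S$. The Laplacian of the forest, restricted to $S$, is positive semidefinite. Its kernel is spanned by the indicator vectors of those trees. Hence the coefficient of $\theta^{|S|-|S'|}$ in $\det\bY_{SS}$ is a non-zero multiple of $\det\bY'_{S'S'}$. This is non-zero because $a\notin S'$. So the network is admissible for large $\theta$, and Lemma~\ref{lem:blind} applies.
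\end{proof}

\subsection*{B. The resistive bound}

Fix a schedule of length $\tau\ge1$, and put $d=2\tau$. Let $\bJ_v\in\mathbb R^d$ list the real and imaginary parts of $\nI_v$, and write $\bJ(S)=\sum_{v\in S}\bJ_v$. Define
\[
\beta=\frac1{10d},\qquad\alpha=\frac1{1000d^3},\qquad K=10^4d^4,\qquad N=1200d^4K^2,\qquad L=4N(d+1).
\]
The \emph{cylinder} is the lattice graph on $\mathbb Z_{20LK}\times\{0,\dots,20L(K+1)\}$. Both of its dimensions are $O(d^{17})$. We call its vertices \emph{points}, and measure distances in the maximum norm.

Assume that the cylinder is a minor of $\G$. Then there are disjoint trees $X_z$ in $\G$, one for each point $z$, and an edge between $X_z$ and $X_{z'}$, called a \emph{link}, for each pair of adjacent points. After pruning, every leaf of every $X_z$ is an end of a link. Let $\Gamma$ be the union of the trees and links. Attach the other nodes of $\G$ to $\Gamma$ by a forest rooted in $\Gamma$, and add their vectors $\bJ_v$ to those of their roots. The vector $\bx$ will be constant on each tree of this forest, so we may work in $\Gamma$.

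For $c\in\mathbb Z_K\times\{1,\dots,K\}$, the \emph{cell} $c$ consists of the points in $20Lc+[-10L,10L)^2$. Its \emph{square} is the larger set $Q_c=20Lc+[-12L,12L]^2$. The \emph{gate} of $Q_c$ is the point of its top side next to the top left corner. Let $X(Q_c)$ be the union of the trees $X_z$ with $z\in Q_c$.

\begin{definition}
A \emph{collector} of the cell $c$ is a node set $S\subset X(Q_c)$ with two properties. First, both $S$ and $X(Q_c)\setminus S$ are connected in $\Gamma$. Second, $S$ avoids the tree of the gate and contains the trees of all other boundary points of $Q_c$.
\end{definition}

The first lemma says that collectors capture a fixed share of the current injected into a cell.

\begin{lemma}\label{lem:collect}
For each cell $c$ there is a list $\cL_c$ of at most $d$ vectors $\bJ(S)$, with each $S$ a collector of $c$, such that:
\begin{itemize}
\item[(i)] $\bJ_v\in\operatorname{span}\cL_c$ for all $v\in X_z$ and $z\in c$;
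\item[(ii)] $\sum_{z\in c}|f(\bJ(X_z))|\le6\sum_{\bg\in\cL_c}|f(\bg)|$ for every linear functional $f$.
\end{itemize}
\end{lemma}

\begin{proof}
Among the vectors of collectors of $c$, choose a basis $\cL_c$ of their span with maximum volume. By Cramer's rule, every such vector has coordinates at most one in absolute value in this basis. Hence $|f(\bJ(S))|\le\sum_{\bg\in\cL_c}|f(\bg)|$ for every collector $S$.

Use coordinates centred on the cell, and fix $p\in\{0,1,2\}$. The \emph{comb} consists of the boundary of $Q_c$ without the gate, together with vertical segments from the bottom side up to height $10L$. These segments lie in the columns $j\equiv p\pmod3$ with $-10L-1\le j<10L$. The \emph{hairs} are the points of the cell in the columns $j\equiv p+1\pmod 3$.

The trees of the comb and of any set of hairs form a collector. Indeed, each hair is adjacent to the comb on its left. Each unused interior point reaches the strip above height $10L$ through its own column or the column to its right, and that strip is adjacent to the gate.

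Take first the hairs $z$ with $f(\bJ(X_z))>0$, and then those with $f(\bJ(X_z))<0$. The values of $f$ on the two collectors differ by the sum of $|f(\bJ(X_z))|$ over all hairs. Summing over $p$ gives (ii).

For (i), choose $p$ so that $z$ is a hair. Add the nodes of $X_z$ to the comb one at a time, starting at the link to the left and keeping the set connected. Each component of the remainder of $X_z$ contains a leaf, and so is linked to an unused point above, below or to the right of $z$. Every set obtained is thus a collector, and each $\bJ_v$ is a difference of two collector vectors.
\end{proof}

We next weight the cells, so that no small region and no boundary of a down-weighted region is dominant. The lemma resembles the leverage score reweighting of Cohen et al.\ \cite{cohen}, with a size-dependent bound as in Frostman's lemma.

Distances between cells refer to their indices. A \emph{box} is the product of an arc of at most $K/2$ elements of $\mathbb Z_K$ with an interval of rows. Its \emph{ring} consists of the elements of $\mathbb Z_K\times\mathbb Z$ at distance one from it. A \emph{cap} consists of the lowest $h$ or the highest $h$ rows, where $0\le h\le K/2$.

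\begin{definition}
A set $H$ of cells is \emph{scattered} if it is a disjoint union of a lower cap, an upper cap and some boxes, with cap heights and box sides at most $K/10$, and the ring of each box consists of cells outside $H$. The \emph{rim} of $H$ is the set of cells outside $H$ that are at distance one from $H$ or lie in row $1$ or row $K$.
\end{definition}

The complement of a scattered set is connected by steps between cells sharing a side, since a path can be rerouted along the ring of each box.

\begin{lemma}\label{lem:weights}
Let $\bM_c=\sum_{\bg\in\cL_c}\bg\bg^\top$. There are weights $w_c\in[0,1]$ such that, with $\bM=\sum_cw_c^2\bM_c$ and $\mu(B)=\sum_{c\in B}w_c^2\tr(\bM^+\bM_c)$:
\begin{itemize}
\item[(i)] every box with sides at most $3$ has $\mu\le0.11/d$;
\item[(ii)] for every $w\in(0,1]$, the set $H(w)=\{c:w_c<w\}$ is scattered, and its rim has $\mu\le0.05/d$.
\end{itemize}
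\end{lemma}

\begin{proof}
Give a box with sides $s_1,s_2$ the price $\pi=\beta+\alpha(s_1+s_2)$, and a cap of height $h$ the price $\pi=\alpha h$. Introduce a variable $t_B\ge0$ for each non-empty box or cap, and put $t(c)=\sum_{B\ni c}t_B$. For $\delta>0$, minimize
\[
\log\det\bM_\delta+\sum_Bt_B\,\pi(B),\qquad\text{where }\bM_\delta=\delta\,\mathrm{Id}+\sum_ce^{-t(c)}\bM_c .
\]
The minimizers form a non-empty compact set. Choose one that maximizes $\sum_Bt_B|B|^2$.

Put $\mu_\delta(B)=\sum_{c\in B}e^{-t(c)}\tr(\bM_\delta^{-1}\bM_c)$. The total mass of $\mu_\delta$ is at most $d$. The first-order conditions are
\begin{equation}\label{eq:kkt}
\mu_\delta(B)\le\pi(B),\quad\text{with equality if }t_B>0 .
\end{equation}
Call $B$ \emph{active} if $t_B>0$. An active set has price at most $d$, so its sides or height are at most $d/\alpha=K/10$.

Any two active sets are nested or disjoint. Suppose that $B$ and $B'$ are neither. Let $B\vee B'$ be the smallest box containing both, or the smallest cap if one of them is a cap. Then $B\cap B'$ is a box, and
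\[
\pi(B\vee B')+\pi(B\cap B')=\pi(B)+\pi(B').
\]
Move a small amount from $t_B$ and $t_{B'}$ to $t_{B\vee B'}$ and $t_{B\cap B'}$. No $t(c)$ decreases, so the objective does not increase. But $\sum_Bt_B|B|^2$ increases, which is a contradiction.

It follows that, for $s\ge0$, the set $H=\{c:t(c)>s\}$ is a disjoint union of active boxes and two caps, each cap being active or empty. Suppose that the ring of one of these boxes $B$ meets another member $B'$ of the union, or leaves the rows $1,\dots,K$. In the second case, let $B'$ be the empty cap at that end. Then
\[
\pi(B\vee B')\le\pi(B)+\pi(B')-\beta<\mu_\delta(B)+\mu_\delta(B')\le\mu_\delta(B\vee B'),
\]
contrary to \eqref{eq:kkt}. Hence $H$ is scattered.

The set $H$ has at most $d/\beta$ boxes. Enlarging a box by its ring raises its price by $4\alpha$, and enlarging a cap by one row raises its price by $\alpha$. By \eqref{eq:kkt}, the rim of $H$ therefore has $\mu_\delta\le4\alpha d/\beta+2\alpha\le0.05/d$. Also, a box with sides at most $3$ has $\mu_\delta\le\beta+6\alpha\le0.11/d$.

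Let $\delta\to0$ along a sequence on which each $e^{-t(c)/2}$ converges, and call the limit $w_c$. Then $\bM_\delta\to\bM$. For $\bg$ in the range of $\bM$ and $\boldsymbol q=\bM^+\bg$,
\[
\bg^\top\bM_\delta^{-1}\bg\ge2\bg^\top\boldsymbol q-\boldsymbol q^\top\bM_\delta\boldsymbol q\longrightarrow\bg^\top\bM^+\bg .
\]
So $\mu\le\liminf\mu_\delta$ on every cell, which gives (i). Given $w$, choose $w'\in(0,w)$ above all weights that are less than $w$. For small $\delta$ in the sequence, $H(w)=\{c:t(c)>-2\log w'\}$. This gives (ii).
\end{proof}

Let $U$ be the range of $\bM$, with the norm $\|\bg\|^2=\bg^\top\bM^+\bg$, and let $r=\dim U\le d$. The vectors $w_c\bg$ with $w_c>0$ and $\bg\in\cL_c$ form a Parseval frame of $U$. That is, their outer products sum to the identity in orthonormal coordinates. There are $m\le dK^2$ of them, and their squared norms sum to $r$. By Lemma~\ref{lem:collect}(i), $\bJ_v\in U$ whenever $v\in X_z$ and $z$ lies in a cell of positive weight.

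Define the \emph{cost} of a point $z$ in such a cell $c$ to be $w_c\|\bJ(X_z)\|$. Apply Lemma~\ref{lem:collect}(ii) to each of the $r$ orthonormal coordinates, and then the Cauchy--Schwarz inequality. This gives
\begin{equation}\label{eq:cost}
\text{total cost of all points}\le6r\sqrt{mr}\le6d^2K .
\end{equation}

We now select $r$ collectors by volume sampling, as in \cite{avron}.

\begin{lemma}\label{lem:select}
There are cells $c_1,\dots,c_r$ with weights $w_1\ge\dots\ge w_r>0$, and a collector $S_j$ of each $c_j$, with the following properties. Here $w_0=1$, and $w_{r+1}$ is the least positive weight of any cell.
\begin{itemize}
\item[(i)] The map $\bF:\mathbb R^r\to U$ with columns $w_j\bJ(S_j)$ is invertible, and $\|\bF^{-1}\|\le2dK$.
\item[(ii)] The cells $c_j$ are at distance at least two from each other.
\item[(iii)] No $c_i$ lies in the rim of $H(w_j)$ for $j\in\{0,\dots,r+1\}\setminus\{i\}$.
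\end{itemize}
\end{lemma}

\begin{proof}
Assume $r\ge1$, as otherwise there is nothing to prove. Choose $r$ frame vectors with probability equal to their squared determinant. By the Cauchy--Binet formula, these probabilities sum to one. The probability that the sample contains given frame vectors is their Gram determinant \cite{lyons}, which is at most the product of their squared norms.

The squared norms of the frame vectors of a cell $c$ sum to $\mu(\{c\})$. By Lemma~\ref{lem:weights}, the expected number of violations of (ii) and (iii) is therefore at most
\[
r\Bigl(\frac{0.11}d+\frac{0.05}d\Bigr)+\frac{2\cdot0.05}d<\frac12 .
\]

Next, $\det(\bF)^2$ times the squared Frobenius norm of $\bF^{-1}$ is the sum of the Gram determinants of all sets of $r-1$ columns of $\bF$. The Gram determinants of all sets of $r-1$ frame vectors sum to $r$, again by Cauchy--Binet. So the squared Frobenius norm of $\bF^{-1}$ has expectation at most $mr\le d^2K^2$. By Markov's inequality, (i) fails with probability at most $1/4$. Hence some sample has all three properties.
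\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:resistive}]
We show that the schedule does not identify $\cR$ if the cylinder is a minor of $\G$. This suffices. The cylinder is a minor of a square lattice of side $O(d^{17})$, obtained from concentric cycles and parallel segments crossing them. This gives the first bound, and (G3) gives the second.

\emph{Step 1: a tree of cells.} Let $T_0$ consist of two adjacent cells in the row just above the lower cap of $H(1)$, joined by an edge. They have weight one, and neither is a selected cell, by Lemma~\ref{lem:select}(iii).

For $j=1,\dots,r$, the set $H(w_j)\cup\{c_i:i\ne j\}$ is scattered by Lemma~\ref{lem:select}(ii) and (iii). Its complement is therefore connected. Obtain $T_j$ from $T_{j-1}$ by adding a shortest path in this complement from the unselected cells of $T_{j-1}$ to $c_j$. Then $T_j$ is a tree of cells of weight at least $w_j$, and $c_1,\dots,c_j$ are leaves. Let $p_j$ be the neighbour of $c_j$ in $T_j$.

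Draw each tree with straight segments between cell centres. For $j\le r$, let $P_j$ be the drawing of $T_j-c_j$ together with the solid squares $Q_{c_i}$, $i<j$. Let $P_{r+1}$ be the drawing of $T_r$ together with all $r$ squares. These sets increase with $j$, and any two of their segments and squares that are disjoint are at least $8L$ apart.

Hence, for an integer $0<s\le2L$, the closed $s$-neighbourhood of $P_j$ is a disc bounded by a lattice cycle $\gamma_j(s)$. The disc lies in the cells of $T_j$ (of $T_r$ if $j=r+1$) and the cells within distance one of some $c_i$ with $i<j$. By Lemma~\ref{lem:select}(iii), all these cells have weight at least $w_j$.

\emph{Step 2: a ladder of small cost.} Put $\varepsilon=6d^2K/N=1/(200d^2K)$. By \eqref{eq:cost}, among any $N$ disjoint sets of points in cells of positive weight, one has cost at most $\varepsilon$. We use this to choose each of the following objects with cost at most $\varepsilon$.
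\begin{itemize}
\item \emph{Cycles.} Split the even integers in $(L,2L)$ into $2r+1$ consecutive groups of size at least $N$. For $j\le r+1$, choose $Z_j=\gamma_j(s)$ with $s$ in group $2j-1$. For $j\le r$, choose $R_j=\gamma_j(s)$ with $s$ in group $2j$. The cycles $Z_1,R_1,Z_2,\dots,R_r,Z_{r+1}$ are disjoint and nested in this order.
\item \emph{Stems.} For $j\le r$, choose a straight segment from $R_j$ to $Q_{c_j}$, parallel to the edge $p_jc_j$ and at an even distance at most $L$ from it. It lies in the cell $p_j$. Call its end on $R_j$ its \emph{foot}. The stem and $Q_{c_j}$ lie between $R_j$ and $Z_{j+1}$, and touch these cycles only at the foot.
\item \emph{Rail.} Place the origin at the midpoint of the segment $T_0$. Within $[-2L,2L]^2$, each cycle $\gamma_j(s)$ consists of the horizontal lines at heights $\pm s$. For an even $q\in(L,2L)$, take the U-shaped path with corners $(\pm q,2L-q)$ whose two arms go up to $Z_{r+1}$. These paths are disjoint and lie in cells of weight one. Choose one of them as the rail.
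\end{itemize}

From each cycle, delete the short stretch strictly between the two arms. What remains is a \emph{rung} from the left arm to the right arm. The rail and the rungs form the \emph{ladder}. On each rung $R_j$, mark the foot of the stem. On each rung $Z_j$, mark the point directly below the origin.

The ladder divides the cylinder into $2r+2$ faces. One lies inside $Z_1$, one lies between each two consecutive rungs, and one is the outer face. Each face borders exactly one rung $Z_j$, and contains a point adjacent to its marked point. Removing a stem and its square from a face leaves that face connected. All regions so obtained are bounded by axis-parallel segments whose ends have even coordinates. Hence the points in each region induce a connected subgraph of the cylinder.

\emph{Step 3: a first choice of $\bx$.} Remove one lattice edge from the bottom of the rail. Let $(a,b)$ be its link, with $a$ on the left. The ladder is now the union of $2r+1$ routes, each going up the left arm, along a rung, and down the right arm. Assign numbers $\xi_z$ to its points, strictly decreasing along each route, as follows.
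\begin{itemize}
\item On the left half of the rail, $\xi_z\in(1,2)$. On the right half, $\xi_z\in(-2,-1)$.
\item On the interior of $Z_j$ or $R_j$, $\xi_z=0$ at the marked point, $\xi_z\in(w_j/2,w_j)$ before it, and $\xi_z\in(-w_j,-w_j/2)$ after it.
\end{itemize}
Each $|\xi_z|$ is at most twice the weight of the cell containing $z$.

Each route lifts to a path from $a$ to $b$ in $\Gamma$. In any tree $X_z$, these paths all start at the same node or all end at the same node, so their directions agree. Thus, for any small $\eta>0$, we can define $\bx$ on the lifted paths so that it strictly decreases along each of them and is within $\eta$ of $\xi_z$ on $X_z$. Give every other node of such a tree the value at its nearest node on the paths.

The remaining nodes of $\Gamma$ fall into connected groups. For each $j$, one group consists of $S_j$ and the trees of the interior points of stem $j$. It is linked to the tree of the foot. For each face, one group consists of the trees of its points outside the stem and square. If the face contains $Q_{c_j}$, we add $X(Q_{c_j})\setminus S_j$ to this group, connected through the gate. The group of a face is linked to the tree of the marked point on the rung $Z_i$ that borders it.

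Make $\bx$ constant on each group, equal to its value at the other end of the stated link. Shift $\bx$ by at most $\eta$ on the tree of the marked point of $Z_{r+1}$ and the two groups linked to it, so that it is exactly zero on the outer face.

Let $\bh=\sum_vx_v\bJ_v$. All points outside the outer face lie in cells of positive weight, so $\bh\in U$. As $\eta\to0$, the vector $\bh$ tends to the sum of $\xi_z\bJ(X_z)$ over the ladder, which has norm at most $2(2r+2)\varepsilon$. Fix $\eta<w_{r+1}/16$ small enough that $\|\bh\|\le9d\varepsilon$ and that $\bx$ still decreases strictly along the paths.

\emph{Step 4: exact cancellation.} Let $D_j$ consist of the group of $S_j$ and the tree of the foot of stem $j$. Let $\bF'$ have columns $w_j\bJ(D_j)\in U$. The stem, including its foot, lies in a cell of weight at least $w_j$ and has cost at most $\varepsilon$. So each column of $\bF'-\bF$ has norm at most $\varepsilon$. By Lemma~\ref{lem:select}(i), $\|\bF^{-1}\|\,\|\bF'-\bF\|\le2dK\sqrt d\,\varepsilon\le1/2$. Hence $\bF'$ is invertible and $\|\bF'^{-1}\|\le4dK$. The solution of $\bF'\boldsymbol\lambda=-\bh$ satisfies
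\[
\|\boldsymbol\lambda\|\le4dK\cdot9d\varepsilon<\tfrac14 .
\]

Add $\lambda_jw_j$ to $\bx$ on $D_j$ for each $j$. Now $\sum_vx_v\bJ_v=\mathbf 0$, and since $\bx$ is real, $\sum_vx_v\nI_v=\mathbf 0$. The foot of stem $j$ has moved by less than $w_j/4$. Its two neighbours on the rung have values of opposite signs and of absolute value greater than $w_j/2-\eta$. So $\bx$ still decreases strictly along all lifted paths. Moreover, every node of $\G$ is joined to a lifted path by a path on which $\bx$ is constant.

\emph{Step 5: the network.} Send a unit current along each lifted path. On each edge used, set the conductance to the total current divided by the drop of $\bx$ across the edge. This is positive. Give conductance one to every edge of $\G$ whose ends have equal values of $\bx$, and conductance zero to all other edges, including $(a,b)$. The resulting network is connected, so it belongs to $\cR$. It satisfies $\bY\bx=(2r+1)(\be_a-\be_b)$. By Lemma~\ref{lem:blind}, the schedule does not identify $\cR$.
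\end{proof}

\end{document}
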